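\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\oracle}{\widehat\eta^{\,o}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}

\title{Local Variable and Neighborhood Selection without Mixing:\\ The Sharp Penalty Threshold for Growing Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts recorded in neighboring areas are dependent, and under infill asymptotics an area may have a growing number of neighbors. Thakur, Zhao and Bandyopadhyay showed that their local SCAD-penalized negative binomial criterion has a sparse local maximizer. They assume a bound on the score, nonzero coefficients bounded away from zero, and $K=o(\sqrt N)$ predictors for $N$ areas. We study the same criterion on one realization of a Markov random field, with no mixing condition and with predictors that may depend on neighboring responses. Suppose that $P_0$ predictors are relevant, each area has at most $D$ neighbors, and the map has a balanced coloring with $\chi$ colors. We show that the critical order of the penalty is
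\[
\rho=\sqrt{\chi}\left\{\sqrt{\frac{\log K}{N}}+\min\left(\frac{P_0\sqrt D}{N},\sqrt{\frac{P_0}{N}}\right)\right\}.
\]
Our findings are these: (i) above this order, and for signals exceeding a multiple of the penalty, the oracle estimator is a local maximizer; (ii) under restricted curvature and exponential tails, it is the unique global maximizer; and (iii) below this order, sparsity can fail, whatever the growth of $D$ and $\chi$.
\end{abstract}

\section{Introduction}
The factors associated with firearm deaths differ from one county to another. To identify them, Thakur, Zhao and Bandyopadhyay \cite{tzb} maximize a negative binomial pseudo-likelihood with the SCAD penalty \cite{fanli} over a window of $N_n$ counties. Their Theorem~4.1 gives a local maximizer that converges at rate $\sqrt{K_n/N_n}$, where $K_n$ is the number of predictors, and that sets the irrelevant coefficients to zero. It requires the penalty level to dominate $K_n/\sqrt{N_n}$ and the nonzero coefficients to exceed a fixed constant. Spatial dependence enters through an assumed bound on the score.

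Much more is known for independent responses. Fan and Lv \cite{fanlv} allow exponentially many predictors in generalized linear models. When predictors outnumber observations, they prove global optimality over a union of sparse subspaces. The algorithms of \cite{fxz,ilamm} reach the oracle estimator. Loh and Wainwright \cite{lw} show that it is the only stationary point within an $\ell_1$ ball if the penalty is not too concave, and their result for generalized linear models takes $N_n\gtrsim P_0^3\log K_n$. Zhang and Zhang \cite{zz} treat global solutions for least squares. For one realization of a dependent field, \cite{cj,deb} give limit theorems for pseudo-likelihood in fixed dimension without mixing. In high dimension, Mukherjee et al.\ \cite{muk} obtain estimation rates for $\ell_1$-penalized logistic regression with Ising dependence, and Miles and Bhattacharya \cite{mb} study inference under higher-order dependence.

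To our knowledge, this literature does not determine how the neighborhood structure affects the penalty and the signal needed for exact selection. We contribute the following.
\begin{enumerate}
\item We prove the oracle property at a threshold that is explicit in the neighborhood size and the number of colors. The score bound is derived from the model, $K_n$ may grow exponentially, and signals may vanish. Covariates and neighborhood terms are selected together.
\item We extend the conclusion to the unconstrained global maximizer, which is the estimator actually defined in \cite{tzb}, for every SCAD shape parameter.
\item We prove a matching lower bound on the penalty, with no logarithmic gap.
\end{enumerate}
Section~\ref{s:mot} explains the difficulty and Section~\ref{s:met} sets out the model. Section~\ref{s:th} states the results, and Section~\ref{s:dis} discusses their limits. All proofs are in the Supplementary Material.

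\section{Motivation}\label{s:mot}
Exact negative binomial conditionals leave little room for dependence. Suppose that each count, given all the others, is negative binomial with mean $\mu_j$ and dispersion $\sigma$. Then $\log\{\sigma\mu_j/(1+\sigma\mu_j)\}$ is a multilinear polynomial in the other counts, by the factorization argument of Besag \cite{besag}. If the means stay away from zero, this polynomial is bounded and hence constant, so the counts are independent. We therefore specify only the conditional mean.

This admits strong dependence. Let the indicators $\mathbf 1\{Y_j>0\}$ follow a homogeneous Ising model, and let the positive counts be conditionally independent with means $\exp(x_j^\top\beta)>1$. If $n_j$ neighbors of area $j$ have positive counts, then
\[
\log\E(Y_j\mid Y_{-j})=x_j^\top\beta+\sum_m\theta_m\mathbf 1\{n_j=m\}
\]
for suitable $\theta_m$. At low temperature such a field can have several phases, and the information matrix need not approach any deterministic matrix. Its inverse can be correlated with the score, so a bound on the score alone does not give sharp coordinatewise errors. Three questions follow.
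\begin{enumerate}
\item Is a mixing condition needed for exact selection?
\item What does it cost to let the neighborhoods grow?
\item Is the sparse local maximizer also the global one?
\end{enumerate}

\section{Methods}\label{s:met}
\subsection{Local Variable Selection}
Fix a reference county and label the areas in its window $1,\dots,N_n$. We condition on the covariates and on the responses outside the window. Area $j$ has a count $Y_j$ and a predictor vector $z_j\in\R^{K_n}$. For a fixed $\sigma>0$, put
\begin{equation}\label{e:lik}
\ell_j(t)=Y_jt-T_j\log(1+\sigma e^t),\qquad T_j=Y_j+1/\sigma .
\end{equation}
Up to an additive constant, the criterion of \cite{tzb} is
\begin{equation}\label{e:crit}
\mathcal L(\eta)=L(\eta)-\sum_{k=1}^{K_n}\mathcal P_{\lambda_n}(|\eta_k|),\qquad
L(\eta)=\frac1{N_n}\sum_{j=1}^{N_n}\ell_j(z_j^\top\eta).
\end{equation}
The SCAD penalty is defined by $\mathcal P_\lambda(0)=0$ and $\mathcal P_\lambda'(t)=\min\{\lambda,(\nu\lambda-t)_+/(\nu-1)\}$, with $\nu>2$ fixed. Our upper bounds also cover the \emph{binary model}, in which $Y_j\in\{0,1\}$ and $T_j=\sigma=1$ in \eqref{e:lik}.

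\subsection{Local Neighborhood Structure}
Let $\mathcal N_j\not\ni j$ be the neighbors of $j$ in an undirected graph. The vector $z_j$ may be any function of $(Y_l)_{l\in\mathcal N_j}$. It can thus contain the covariates and directional terms of the first step of \cite{tzb}, along with bounded versions of the neighborhood terms of the second step.

Partition the areas into \emph{coding sets} $I_1,\dots,I_{\chi_n}$, none of which contains two neighbors \cite{besag}. Let $D_n\ge1$ be an integer with $\max_j|\mathcal N_j|\le D_n$ and $\chi_n\le D_n+1$. A planar adjacency graph needs at most four coding sets, however large $D_n$ is. If all areas within a given distance are neighbors, $\chi_n$ is of the order of the largest neighborhood. The coding sets are used only in the analysis.

\section{Theoretical Results}\label{s:th}
Let the true coefficient $\eta^0$ have support $\mathcal A=\{1,\dots,P_0\}$, where $1\le P_0<K_n$ and $P_0$ may grow. Write $\mathcal B$ for the other indices, $\eta_{\min}=\min_{k\in\mathcal A}|\eta_k^0|$, and $z_{0j}$ for the first $P_0$ coordinates of $z_j$. The oracle estimator $\oracle$ maximizes $L$ among vectors that vanish on $\mathcal B$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and limits are taken as $N_n\to\infty$. Define
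\[
\Sigma^a=\frac1{N_n}\sum_{j\in I_a}z_{0j}z_{0j}^\top,\qquad \Sigma_{00}=\sum_{a=1}^{\chi_n}\Sigma^a,
\]
\[
\alpha_n=\sqrt{\frac{\chi_nP_0}{N_n}},\qquad
b_n=\alpha_n\min\left(1,\sqrt{\frac{D_nP_0}{N_n}}\right),\qquad
\rho_n=\sqrt{\frac{\chi_n\log K_n}{N_n}}+b_n .
\]
Below, $C_0$ and $\kappa$ are fixed positive constants.

\begin{assumption}\label{a:markov}
The law of $Y_j$ given $Y_{-j}$ depends only on $(Y_l)_{l\in\mathcal N_j}$. Its eighth moment is at most $C_0$, and its mean is $\exp(z_j^\top\eta^0)$. In the binary model the mean is $\{1+\exp(-z_j^\top\eta^0)\}^{-1}$.
\end{assumption}
\begin{assumption}\label{a:bdd}
Almost surely, $|z_{jk}|\le C_0$ and $|z_j^\top\eta^0|\le C_0$ for all $j,k$.
\end{assumption}
\begin{assumption}\label{a:design}
The event $\mathcal E=\{\Sigma_{00}\succeq\kappa I,\ \max_a\|\Sigma^a\|\le C_0/\chi_n\}$ has probability $1-O(N_n^{-2})$.
\end{assumption}
\begin{assumption}\label{a:pen}
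$\rho_n=o(\lambda_n)$ and $(\nu+1)\lambda_n\le\eta_{\min}$.
\end{assumption}
\begin{assumption}\label{a:global}
$\E(e^{Y_j/C_0}\mid Y_{-j})\le C_0$, $\chi_n\log N_n=o(N_n\lambda_n^2)$ and $\lambda_n=o(\eta_{\min})$. There are positive sequences $R_n,\tau_n$ with $\sqrt{P_0}\lambda_n=o(R_n)$ and $P_0\tau_n\to0$ such that, with probability tending to one,
\begin{equation}\label{e:rsc}
\frac1{N_n}\sum_j\min\{(z_j^\top u)^2,1\}\ge\kappa\|u\|^2-\tau_n\|u\|_1^2\quad\text{for all }\|u\|\le R_n .
\end{equation}
\end{assumption}

A-\ref{a:markov} imposes no decay of correlations, and $\sigma$ need not be a true dispersion parameter. A-\ref{a:bdd} bounds the entries of $z_j$, whereas \cite{tzb} bounds its Euclidean norm. A-\ref{a:design} concerns only the relevant predictors. For bounded $\chi_n$ it is the usual two-sided eigenvalue condition. For growing $\chi_n$ it also asks that the coloring be \emph{balanced}, in that no coding set carries more than a constant multiple of its share of the design. A-\ref{a:global} is used only for the global statement, and \eqref{e:rsc} is a restricted curvature condition of the kind used in \cite{lw}. No incoherence condition is imposed.

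\begin{theorem}\label{t:main}
Under A-\ref{a:markov}--A-\ref{a:pen}, $\oracle$ exists and is unique with probability tending to one, and the following hold.
\begin{itemize}
\item[(i).] $\|\oracle-\eta^0\|=O_P(\alpha_n)$ and $\|\oracle-\eta^0\|_\infty=O_P(\rho_n)$.
\item[(ii).] With probability tending to one, $\oracle$ is a strict local maximizer of \eqref{e:crit} and $\operatorname{sgn}(\oracle_k)=\operatorname{sgn}(\eta_k^0)$ for every $k$.
\item[(iii).] If A-\ref{a:global} also holds, then with probability tending to one $\oracle$ is the unique maximizer of \eqref{e:crit} over $\R^{K_n}$.
\end{itemize}
\end{theorem}

A-\ref{a:bdd} and A-\ref{a:design} give $\kappa P_0\eta_{\min}^2\le C_0^2$. Hence A-\ref{a:pen} can hold only if $P_0\rho_n^2\to0$. The next theorem shows that $\rho_n$ is sharp across this range.

\begin{theorem}\label{t:low}
Let $P_0$ be a power of four, $2P_0+1\le K_n\to\infty$, $2\le\chi_n\le D_n+1$ and $P_0\rho_n^2\to0$. There are count models satisfying A-\ref{a:markov}--A-\ref{a:design}, with bounded responses and $\eta_{\min}=P_0^{-1/2}\log2$, and a constant $c>0$, with the following property. With probability tending to one, for every $\lambda_n\le c\rho_n$, no local maximizer $\eta$ of \eqref{e:crit} both vanishes on $\mathcal B$ and satisfies $\|\eta-\eta^0\|_\infty\le\eta_{\min}/2$.
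\end{theorem}

For bounded $\chi_n$, the two theorems give three regimes:
\[
\rho_n\asymp
\begin{cases}
\sqrt{\log K_n/N_n}, & D_n\le N_n\log K_n/P_0^2,\\
P_0\sqrt{D_n}/N_n, & N_n\log K_n/P_0^2\le D_n\le N_n/P_0,\\
\sqrt{(P_0+\log K_n)/N_n}, & D_n\ge N_n/P_0 .
\end{cases}
\]
In the first regime the threshold has the order familiar from independent data, even when the field has several phases. At the other extreme, $\chi_n\asymp D_n$, the threshold is $\sqrt{D_n\log K_n/N_n}+D_nP_0/N_n$. The term $b_n$ is a bias: fitting the relevant coefficients correlates the residuals, and an irrelevant neighborhood term picks up that correlation. This is the mechanism of the Nickell bias \cite{nickell,ms}. The factor $\sqrt{\chi_n}$ is familiar from tail bounds for partly dependent sums \cite{janson}.

For linear neighborhood terms on a graph of bounded degree, the conditions on the random design follow from conditions on deterministic matrices.

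\begin{corollary}\label{c:lin}
Let $D_n$ be bounded, and let A-\ref{a:markov}, A-\ref{a:bdd} and the exponential moment bound of A-\ref{a:global} hold. Suppose that $z_j$ consists of deterministic covariates $x_j$ and the terms $\sum_{l\in\mathcal N_j}(W_m)_{jl}\phi(Y_l)$. Here each deterministic weight matrix $W_m$ vanishes off the graph, $|\phi|\le1$, and $\operatorname{Var}\{\phi(Y_j)\mid Y_{-j}\}\ge\kappa$. Let $G$ be block diagonal with blocks $N_n^{-1}\sum_jx_jx_j^\top$ and $(N_n^{-1}\operatorname{tr}W_m^\top W_{m'})_{m,m'}$. Assume that $\|G_{\mathcal A\mathcal A}\|\le C_0$ and $u^\top Gu\ge\kappa\|u\|^2-o(P_0^{-1})\|u\|_1^2$ uniformly in $u$. Then all conclusions of Theorem~\ref{t:main} hold whenever
\[
\sqrt{\log(K_nN_n)/N_n}=o(\lambda_n),\qquad \lambda_n=o\{\min(\eta_{\min},P_0^{-1})\}.
\]
\end{corollary}

In the binary model with $\phi(y)=y$, the moment and variance conditions are automatic. On graphs of bounded degree, the corollary therefore gives exact selection and the rate $\sqrt{P_0/N_n}$ in the Ising regression model of \cite{muk}. The interaction is unknown, the temperature is any fixed one, and $K_n$ may exceed $N_n$.

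\section{Discussion}\label{s:dis}
Exact local selection does not require mixing. In the worst case, the cost of dependence is determined by the neighborhood size and the number of coding sets.

The results have limits. As in the theory of \cite{tzb}, the local mean model is taken to be exact in the window. Latent effects that destroy the Markov property are not covered. Neither are dense fields with many weak interactions, unless $\chi_n$ is small enough for A-\ref{a:pen}; such fields are treated in fixed dimension in \cite{deb}. Theorem~\ref{t:low} concerns the criterion \eqref{e:crit}, and it leaves open whether a bias-corrected criterion can remove $b_n$. Efficient computation of the global maximizer and data-driven choice of $\lambda_n$ are not addressed.

\newpage
\section*{Supplementary Material}
\subsection*{Auxiliary Results}
We drop the subscript $n$ and write w.p.a.1 for ``with probability approaching one''. Positive constants $c,C$ depend only on $C_0,\kappa,\sigma,\nu$ and the constant implicit in A-\ref{a:design}. For a random vector or matrix $X$, $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. We identify $\R^{P_0}$ with the vectors that vanish on $\mathcal B$.

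With $p(t)=\sigma e^t/(1+\sigma e^t)$ we have $\ell_j'=Y_j-T_jp$ and $\ell_j''=-T_jp(1-p)$. In both models $0\le Y_j\le T_j$ and $T_j\ge1/\sigma$. Hence the first three derivatives of $\ell_j$ are at most $T_j$ in absolute value, and on each bounded interval $-\ell_j''$ exceeds a positive constant. Put $t_j=z_j^\top\eta^0$ and $r_j=\ell_j'(t_j)$. By A-\ref{a:markov}, $\E(r_j\mid Y_{-j})=0$.

Write $\omega(\eta)=\nabla L(\eta)$ and $\Omega=-\nabla^2L(\eta^0)$. A subscript $0$ selects the block $\mathcal A$. From $P_0\rho^2\to0$ and $\chi\le2D$ we obtain
\begin{equation}\label{e:rates}
b\le\alpha,\qquad \alpha^2\le Cb=o(P_0^{-1/2}),\qquad P_0^{3/2}=o(N/\chi).
\end{equation}

Cutting the coding sets into pieces of size at most $\lceil N/\chi\rceil$ at most doubles their number and preserves A-\ref{a:design} up to constants. We may therefore assume $|I_a|\le CN/\chi$. Let $\mathcal F_a$ be generated by $(Y_l)_{l\notin I_a}$, and let $\E_a=\E(\cdot\mid\mathcal F_a)$. For $j\in I_a$, both $z_j$ and the law of $Y_j$ given $Y_{-j}$ are $\mathcal F_a$-measurable. Consequently the responses in $I_a$ are independent given $\mathcal F_a$.

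The first lemma combines a self-normalized exponential bound, as in \cite{delyon}, with Finner's inequality.

\begin{lemma}\label{l:max}
Let $J_1,\dots,J_N\subset I_a$, with no index in more than $d$ of these sets. For $m\le M$, suppose that, given $\mathcal F_a$, $X_{mj}$ depends only on $(Y_l)_{l\in J_j}$. Put
\[
Z=\max_m\Big|\frac1N\sum_j(X_{mj}-\E_aX_{mj})\Big|,\qquad V=\max_m\frac1N\sum_jX_{mj}^2,
\]
and assume $V\in L^2$. For $t,x>0$, with probability at least $1-e^{-x}$,
\[
Z\le t(2V+3\E_aV)+\frac{d\{\log(2M)+x\}}{tN}.
\]
In particular, $\|Z\|_{L^2}\le C\{\|V\|_{L^2}\,d\log(2M)/N\}^{1/2}$.
\end{lemma}
\begin{proof}
Fix $m$ and a sign, and put $\xi_j=\pm(X_{mj}-\E_aX_{mj})$. Since $e^{y-y^2}\le1+y+y^2$ for all real $y$, the variable $f_j=\exp\{t\xi_j-t^2(\xi_j^2+\E_a\xi_j^2)\}$ has $\E_af_j\le1$. Finner's inequality \cite{finner} says that $\E\prod_jf_j^{1/d}\le\prod_j(\E f_j)^{1/d}$ for nonnegative functions of independent variables, if each variable enters at most $d$ of the functions. Apply it given $\mathcal F_a$, and then use Markov's inequality and a union bound over $m$ and the sign. The first claim follows because $\sum_j(\xi_j^2+\E_a\xi_j^2)\le N(2V+3\E_aV)$. Integrating the tail gives $\|Z\|_{L^2}\le5t\|V\|_{L^2}+Cd\log(2M)/(tN)$, and we minimize over $t$.
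\end{proof}

Let $\mathcal G_a=\{\PP(\mathcal E\mid\mathcal F_a)\ge1/2\}$. By Markov's inequality, $\mathcal E$ and all the $\mathcal G_a$ hold together w.p.a.1. On $\mathcal G_a$ we have $\E_a\Omega_{00}\succeq cI$, because $\Omega_{00}\succeq c\Sigma_{00}$. On $\mathcal G_a$ we also have $\|\Sigma^a\|\le C/\chi$, because $\Sigma^a$ is $\mathcal F_a$-measurable. Put
\[
\Gamma^a=\frac1N\sum_{j\in I_a}T_j^2z_{0j}z_{0j}^\top,\qquad\Gamma=\sum_a\Gamma^a .
\]

\begin{lemma}\label{l:gram}
$\E_a\|\Gamma^a\|^2\le C/\chi^2$ on $\mathcal G_a$, and $\|\Gamma\|_{L^2}\le C$.
\end{lemma}
\begin{proof}
By \cite[Theorem A.1]{cgt}, independent positive semidefinite matrices $B_j$ of order $P_0$ satisfy
\[
\Big\|\sum_jB_j\Big\|_{L^2}\le2\Big\|\sum_j\E B_j\Big\|+C\log(3P_0)\big(\E\max_j\|B_j\|^2\big)^{1/2}.
\]
Apply this given $\mathcal F_a$. The eighth moment bound gives $(\E_a\max_{j\in I_a}T_j^4)^{1/2}\le C|I_a|^{1/4}$. Hence, by \eqref{e:rates},
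\[
(\E_a\|\Gamma^a\|^2)^{1/2}\le C\|\Sigma^a\|+C\frac{P_0\log(3P_0)}{N}(N/\chi)^{1/4}\le C\|\Sigma^a\|+C/\chi .
\]
This proves the first claim. Since $\|\Sigma^a\|\le CP_0/\chi$ always, A-\ref{a:design} gives $\|\Sigma^a\|_{L^2}\le C/\chi$. Summing over $a$ proves the second.
\end{proof}

The main step is to pair the score of each coding set with its own conditional information matrix. Let $A_a=(\E_a\Omega_{00})^{-1}$ on $\mathcal G_a$ and $A_a=0$ elsewhere, so that $\|A_a\|\le C$. Define
\[
\omega_0^a=\frac1N\sum_{j\in I_a}r_jz_{0j},\qquad\Delta^a=A_a\omega_0^a .
\]
Conditional independence gives
\begin{equation}\label{e:score}
\|\omega_0^a\|_{L^2}+\|\Delta^a\|_{L^2}\le C\sqrt{P_0/(\chi N)}=C\alpha/\chi .
\end{equation}

\begin{lemma}\label{l:key}
If $DP_0\le N$, then
\[
\sum_a\E\|(\Omega_{00}-\E_a\Omega_{00})\Delta^a\|\le Cb,\qquad
\max_j\sum_a\|z_{0j}^\top\Delta^a\|_{L^8}\le C\alpha .
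\]
\end{lemma}
\begin{proof}
Fix $a$ and put $J_{ja}=I_a\cap(\mathcal N_j\cup\{j\})$. Given $\mathcal F_a$, the vectors $v_l=r_lA_az_{0l}$, $l\in I_a$, are independent and centered. Their covariance matrices sum to at most $CNA_a\Sigma^aA_a\preceq C(N/\chi)I$. For each $j$, write $N\Delta^a=v_j'+v_j''$, where $v_j'$ is the sum of the $v_l$ over $J_{ja}$ and $v_j''$ is the sum over $I_a\setminus J_{ja}$.

Independent centered Euclidean vectors satisfy the Marcinkiewicz--Zygmund bound $\|\sum X_l\|_{L^8}\le C(\sum\|X_l\|_{L^8}^2)^{1/2}$. Also, $v_j''$ is independent of $(Y_j,z_j)$ given $\mathcal F_a$. Applying the bound conditionally, we get
\[
\|v_j'\|_{L^8}\le C\sqrt{P_0|J_{ja}|},\qquad \|z_{0j}^\top v_j''\|_{L^8}\le C\sqrt{NP_0/\chi}.
\]
Since $\sum_a|J_{ja}|^{1/2}\le C\sqrt{\chi D}$, the second sum in the lemma is at most $C(P_0\sqrt{\chi D}/N+\alpha)\le C\alpha$.

For the first sum, let $M_j=-\ell_j''(t_j)z_{0j}z_{0j}^\top$ and $\widetilde M_j=M_j-\E_aM_j$. The Frobenius norm of $M_j$ is at most $CP_0T_j$, and
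\begin{equation}\label{e:split}
N^2(\Omega_{00}-\E_a\Omega_{00})\Delta^a=\sum_j\widetilde M_jv_j'+\sum_j\widetilde M_jv_j''.
\end{equation}
For positive semidefinite $B_j$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_jB_jv_j'\Big\|^2\le\Big\|\sum_jB_j\Big\|\sum_j\|B_j\|\,\|v_j'\|^2 .
\]
Take $B_j=M_j$ and then $B_j=\E_aM_j$. In both cases $\E\|\sum_jB_j\|\le CN$ by Lemma~\ref{l:gram}, and $\E(\|B_j\|\|v_j'\|^2)\le CP_0^2|J_{ja}|$. Moreover $\sum_j|J_{ja}|\le(D+1)|I_a|$. So the first term on the right of \eqref{e:split} has expected norm at most $CNP_0\sqrt{D/\chi}$.

For the second term, put $F_j=\widetilde M_jv_j''$. Conditional independence gives $\E\|F_j\|^2\le CNP_0^2/\chi$. We adapt the counting argument behind the variance drop lemma of \cite{mad}. Given $\mathcal F_a$, let $F_j=\sum_{U\subset I_a}F_{j,U}$ be the orthogonal Hoeffding decomposition. A component vanishes unless $U=U_0\cup\{l\}$, with $\emptyset\ne U_0\subset J_{ja}$ and $l\notin J_{ja}$. Fix $U$ and two distinct elements of it. If $F_{j,U}\ne0$, one of these two elements lies in $J_{ja}$. This happens for at most $2(D+1)$ values of $j$. Orthogonality and the Cauchy--Schwarz inequality now give
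\[
\E\Big\|\sum_jF_j\Big\|^2\le2(D+1)\sum_j\E\|F_j\|^2\le CN^2P_0^2D/\chi .
\]
Divide \eqref{e:split} by $N^2$ and sum the bounds over $a$. The result is $CP_0\sqrt{\chi D}/N=Cb$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:main}}
\begin{proof}[Proof of (i) and (ii)]
\emph{Step 1: locating the oracle estimator.} Let $\bar\Delta=\sum_a\Delta^a$ if $DP_0\le N$, and $\bar\Delta=0$ otherwise. Put $\bar\eta=\eta^0+\bar\Delta$. We claim that
\begin{equation}\label{e:approx}
\|\omega_0(\bar\eta)\|=O_P(b).
\end{equation}
If $DP_0>N$, then $b=\alpha$ and the claim follows from \eqref{e:score}. Otherwise, on $\bigcap_a\mathcal G_a$, Taylor's formula gives
\[
\omega_0(\bar\eta)=\sum_a(\E_a\Omega_{00}-\Omega_{00})\Delta^a+\frac1N\sum_je_jz_{0j},\qquad|e_j|\le T_j(z_{0j}^\top\bar\Delta)^2 .
\]
The first term is $O_P(b)$ by Lemma~\ref{l:key}. The squared norm of the second is at most $\|\Sigma_{00}\|N^{-1}\sum_je_j^2$, and $\E e_j^2\le C\alpha^4$ by the same lemma. Thus \eqref{e:approx} follows from \eqref{e:rates}.

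Call $j$ \emph{regular} if $|z_{0j}^\top\bar\Delta|\le1$. By Lemma~\ref{l:key} and Markov's inequality, the fraction of irregular indices is $O_P(\alpha^4)=o_P(1/P_0)$. Removing them changes $\Sigma_{00}$ by $o_P(1)$ in norm. If $u\in\R^{P_0}$ and $\|u\|\le P_0^{-1/2}$, then $|z_{0j}^\top u|\le C_0$ for all $j$. We use the curvature of $\ell_j$ at regular indices and concavity at the others. W.p.a.1, for all such $u$,
\[
L(\bar\eta+u)-L(\bar\eta)\le\|\omega_0(\bar\eta)\|\,\|u\|-c\|u\|^2 .
\]
By \eqref{e:rates} and \eqref{e:approx}, the right side is negative when $\|u\|=P_0^{-1/2}$, w.p.a.1. On $\mathcal E$, $L$ is strictly concave on $\R^{P_0}$. Hence $\oracle$ exists and is unique, and
\begin{equation}\label{e:bahadur}
\Delta:=\oracle-\eta^0\quad\text{satisfies}\quad\|\Delta-\bar\Delta\|=O_P(b).
\end{equation}
With \eqref{e:score}, this gives $\|\Delta\|=O_P(\alpha)$. It also gives $|z_j^\top\oracle|\le C$ at all regular indices, w.p.a.1.

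\emph{Step 2: coordinatewise bounds.} We show that
\begin{equation}\label{e:sup}
\|\Delta\|_\infty+\max_{k\in\mathcal B}|\omega_k(\oracle)|=O_P(\rho).
\end{equation}
Taylor's formula gives
\[
|\omega_k(\oracle)|\le|\omega_k(\eta^0)|+|\Omega_{k0}\Delta|+C\|\Gamma\|\|\Delta\|^2 .
\]
The last term is $O_P(b)$. For the first, apply Lemma~\ref{l:max} to $X_{kj}=\mathbf 1\{j\in I_a\}r_jz_{jk}$, with $d=1$ and $\|V\|_{L^2}\le C/\chi$. Summing over $a$ gives $\|\omega(\eta^0)\|_\infty=O_P(\sqrt{\chi\log K/N})$.

By the Cauchy--Schwarz inequality, $\max_k\|\Omega_{0k}\|^2\le C\|\Gamma\|$. In view of \eqref{e:bahadur}, it remains to bound $\|\bar\Delta\|_\infty$ and $\max_k|\Omega_{k0}\bar\Delta|$ when $DP_0\le N$.

Let $f_k$ be the $k$th unit vector for $k\in\mathcal A$, and let $f_k=\E_a\Omega_{0k}$ for $k\in\mathcal B$. Apply Lemma~\ref{l:max} with $d=1$ to $X_{kj}=\mathbf 1\{j\in I_a\}r_jf_k^\top A_az_{0j}$. Here $V\le C(1+\E_a\|\Gamma\|)\|\Gamma^a\|\mathbf 1_{\mathcal G_a}$, so $\|V\|_{L^2}\le C/\chi$ by Lemma~\ref{l:gram}. Therefore
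\[
\sum_a\E\Big\{\|\Delta^a\|_\infty+\max_{k\in\mathcal B}|(\E_a\Omega_{k0})\Delta^a|\Big\}\le C\sqrt{\chi\log K/N}.
\]
Next apply Lemma~\ref{l:max} with $d=D+1$ to the variables $-\ell_j''(t_j)z_{jk}z_{0j}^\top u$. Here $k\in\mathcal B$, and $u$ runs through a $1/2$-net of the unit sphere of $\R^{P_0}$ with at most $5^{P_0}$ points. Since $V\le C\|\Gamma\|$,
\[
\Big\|\max_{k\in\mathcal B}\|\Omega_{0k}-\E_a\Omega_{0k}\|\Big\|_{L^2}\le C\sqrt{D(P_0+\log K)/N}.
\]
Together with \eqref{e:score} and $DP_0\le N$, this yields
\[
\sum_a\E\max_{k\in\mathcal B}|(\Omega_{k0}-\E_a\Omega_{k0})\Delta^a|
\le Cb+C\sqrt{\frac{DP_0}N}\sqrt{\frac{\chi\log K}N}\le C\rho .
\]
This proves \eqref{e:sup} and part (i).

\emph{Step 3: local optimality.} By \eqref{e:sup} and A-\ref{a:pen}, w.p.a.1 the signs are correct, $\min_{k\in\mathcal A}|\oracle_k|>\nu\lambda$, and $\max_{k\in\mathcal B}|\omega_k(\oracle)|\le\lambda/2$. For small $u\in\R^K$, moving from $\oracle$ to $\oracle+u$ raises the penalty by $\lambda\|u_{\mathcal B}\|_1$. By concavity, it raises $L$ by at most half that amount. If $u_{\mathcal B}=0$ and $u\ne0$, then $L$ strictly decreases. This proves (ii).
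\end{proof}

\begin{proof}[Proof of (iii)]
As in the null-consistency approach of \cite{zz}, we first show that any competitor of $\oracle$ is nearly sparse. Put
\[
\delta^2=\frac{\chi\log(KN)}N,\qquad \bar T=\frac1N\sum_jT_j,\qquad \pi(x)=\min(\lambda^2,\lambda|x|).
\]
Then $\delta=o(\lambda)$, $\bar T=O_P(1)$ and $\pi(x)\le\mathcal P_\lambda(|x|)\le(\nu+1)\lambda^2/2$.

\emph{Step 1: an exponential moment.} Let $h_j(x)=\ell_j(t_j+x)-\ell_j(t_j)$. We claim that there is a constant $\gamma>0$ with
\begin{equation}\label{e:mgf}
\E(e^{\gamma h_j(x)}\mid Y_{-j})\le1\quad\text{for all }x\in\R .
\end{equation}
In this step all expectations are conditional on $Y_{-j}$. Up to a constant in $t$, $\ell_j=Y_j\log p+(T_j-Y_j)\log(1-p)$, so $h_j\le C_1T_j$ for a constant $C_1$. Also $|h_j(x)|\le T_j|x|$ and $\E h_j(x)\le-c\min(x^2,|x|)$. Choose a constant $x_0$ so large that $H_\pm=C_1T_j+h_j(\pm x_0)$ have means at most $-1$.

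If $\pm x>x_0$, then $h_j(x)\le H_\pm$. This follows from $h_j\le C_1T_j$ when $h_j(\pm x_0)\ge0$, and from concavity and $h_j(0)=0$ otherwise. Now use $e^y\le1+y+y^2e^{|y|}$ and the exponential moment in A-\ref{a:global}. For small $\gamma$, we get $\E e^{\gamma H_\pm}\le1-\gamma+C\gamma^2$, and $\E e^{\gamma h_j(x)}\le1-c\gamma x^2+C\gamma^2x^2$ when $|x|\le x_0$. This proves \eqref{e:mgf}.

\emph{Step 2: sparse perturbations.} Let $[x]$ be $x$ clipped to $[-N,N]$ and then rounded down to a multiple of $1/N$. The bounds $|\ell_j'|\le T_j$ and $-T_j\sigma e^t\le\ell_j'(t)\le T_je^{-t}/\sigma$ imply $h_j(x)\le h_j([x])+CT_j/N$.

Condition on $\mathcal F_a$, and let $v$ range over the vectors supported on a given set of size $m$. The vector $([z_j^\top v])_{j\in I_a}$ is determined by the signs of at most $3N^3$ affine functions on $\R^m$. Any $H$ such functions have at most $\sum_{i\le m}2^i\binom Hi\le(2H+1)^m$ sign patterns. So all supports of size $m$ together produce at most $(7KN^3)^m$ vectors. By \eqref{e:mgf}, conditional independence and Markov's inequality, each of them satisfies
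\[
\gamma\sum_{j\in I_a}h_j([z_j^\top v])\le m\log(7KN^5),
\]
except on an event of total probability at most $N^{-2m}$. Take a union bound over $a$ and $m\ge1$. W.p.a.1,
\begin{equation}\label{e:sparse}
L(\eta^0+v)-L(\eta^0)\le C\bar T\delta^2\|v\|_0\quad\text{for all }v\in\R^K .
\end{equation}

\emph{Step 3: arbitrary perturbations.} We use Maurey's random sparsification. Fix the data and $v$, and draw $\tilde v$ with independent coordinates as follows. If $|v_k|\ge\delta$, set $\tilde v_k=v_k$. Otherwise set $\tilde v_k=\delta\operatorname{sgn}(v_k)$ with probability $|v_k|/\delta$, and $\tilde v_k=0$ with the remaining probability. Put $s(v)=\sum_k\min(1,|v_k|/\delta)$. Then $\tilde v$ has mean $v$, the mean of $\|\tilde v\|_0$ is $s(v)$, and $z_j^\top\tilde v$ has variance at most $C\delta^2s(v)$. Since $|\ell_j''|\le T_j$, the mean of $L(\eta^0+\tilde v)$ is at least $L(\eta^0+v)-C\bar T\delta^2s(v)$. Averaging \eqref{e:sparse} over $\tilde v$ shows that, w.p.a.1 and for all $v$,
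\[
L(\eta^0+v)-L(\eta^0)\le C\bar T\delta^2s(v)\le\frac12\sum_k\pi(v_k).
\]

Let $\eta$ satisfy $\mathcal L(\eta)\ge\mathcal L(\oracle)$. Put $u=\eta-\oracle$ and $\Pi=\sum_{k\in\mathcal B}\pi(u_k)$. Since $\mathcal L(\oracle)\ge L(\eta^0)-(\nu+1)P_0\lambda^2/2$, the last display gives $\Pi\le(\nu+2)P_0\lambda^2$. Thus at most $(\nu+2)P_0$ coordinates of $u_{\mathcal B}$ exceed $\lambda$ in absolute value, and the others have $\ell_1$ norm at most $\Pi/\lambda$. It follows that
\begin{equation}\label{e:cone}
\|u\|_1^2\le CP_0(\|u\|^2+\Pi).
\end{equation}

\emph{Step 4: comparison with the oracle estimator.} The function $\mathcal D(v)=L(\oracle)+\omega(\oracle)^\top v-L(\oracle+v)$ is convex and vanishes at zero. Each regular index contributes at least $cN^{-1}\min\{(z_j^\top v)^2,1\}$ to it, and the other contributions are nonnegative. The irregular fraction is $o_P(1/P_0)$ and $|z_j^\top v|\le C_0\|v\|_1$. Hence \eqref{e:rsc} gives, w.p.a.1,
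\begin{equation}\label{e:curv}
\mathcal D(v)\ge c\|v\|^2-o_P(1/P_0)\|v\|_1^2\quad\text{uniformly over }\|v\|\le R .
\end{equation}
By \eqref{e:sup}, the inequality $\mathcal L(\eta)\ge\mathcal L(\oracle)$ implies
\begin{equation}\label{e:basic}
\mathcal D(u)+\Pi\le o_P(\lambda)\|u_{\mathcal B}\|_1+\sum_{k\in\mathcal A}\{\mathcal P_\lambda(|\oracle_k|)-\mathcal P_\lambda(|\eta_k|)\}.
\end{equation}
None of the $o_P$ terms depends on $\eta$.

Suppose first that $\|u\|>R$. Then $\Pi\le\|u\|^2$ for large $N$, so $\|u\|_1\le C\sqrt{P_0}\|u\|$ by \eqref{e:cone}. Convexity and \eqref{e:curv} at $Ru/\|u\|$ give $\mathcal D(u)\ge cR\|u\|$. The penalty is $\lambda$-Lipschitz, so the right side of \eqref{e:basic} is at most $C\lambda\sqrt{P_0}\|u\|=o(R)\|u\|$. This is a contradiction.

Hence $\|u\|\le R$. By \eqref{e:cone} and \eqref{e:curv}, the left side of \eqref{e:basic} is at least $c(\|u\|^2+\Pi)$. On the right side, $\lambda\|u_{\mathcal B}\|_1\le\|u\|^2+\Pi$. A term with $k\in\mathcal A$ is positive only if $|\eta_k|<\nu\lambda$. In that case $|u_k|\ge\eta_{\min}/2$, so the term is at most $C(\lambda/\eta_{\min})^2u_k^2$. The right side is therefore at most $o_P(1)(\|u\|^2+\Pi)$, which forces $u=0$ w.p.a.1.
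\end{proof}

\subsection*{Proof of Theorem~\ref{t:low}}
\begin{proof}
\emph{Step 1: the model.} Put $q=\lfloor\chi/2\rfloor$ and $m=\lfloor N/(qP_0)\rfloor$. The relations \eqref{e:rates} still hold, so $m\to\infty$. Form $P_0$ groups, each consisting of $m$ \emph{cells} of $q$ areas. Areas left over are isolated and have $z_j=0$ and $Y_j=1$.

Independently in each cell $B$, draw signs $(\epsilon_j)_{j\in B}$ whose product is $1$ with probability $2/3$, and which are uniform given their product. Define
\[
Y_j=3\cdot\mathbf 1\{\epsilon_j=1\},\qquad
x_j=\mathbf 1\Big\{\prod_{l\in B\setminus\{j\}}\epsilon_l=1\Big\},\qquad
U_B=3\cdot\mathbf 1\Big\{\prod_{l\in B}\epsilon_l=1\Big\}.
\]
Then $\E(Y_j\mid Y_{-j})=2^{x_j}$, and $Y_j=U_B$ whenever $x_j=1$. Put $w_B=\sum_{j\in B}x_j$ and $\xi_B=w_B(U_B-2)/q$. If $q=1$, then $w_B=1$. Otherwise any $q-1$ of the $x_j$ in a cell are independent fair bits. Thus $\E w_B\ge q/2$. The $\xi_B=q^{-1}\sum_{j\in B}x_j(Y_j-2)$ are i.i.d.\ and centered, with $|\xi_B|\le2$ and $\E\xi_B^2\ge1/4$.

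For a small constant $c_1\le1/2$ chosen below, let
\[
d=\min\{\lfloor(D+1)/(2q)\rfloor,\lfloor c_1m\rfloor\}\ge1 .
\]
In each group form $\lfloor m/(2d)\rfloor$ pairs $(S,S')$ of sets of $d$ cells, all these sets being disjoint. Two areas are neighbors if they share a cell, or if they lie on opposite sides of a pair. Degrees are at most $q-1+dq\le D$. Color an area by its position in its cell and by whether the cell belongs to some $S'$. This is a proper coloring with $2q\le\chi$ colors, and leftover areas may take any color.

Let $h_1,\dots,h_{P_0}$ be the rows of the Kronecker power of $\mathbf 1_4\mathbf 1_4^\top-2I_4$ of order $P_0$. They are orthogonal, their entries are $\pm1$, and each has sum $\sqrt{P_0}$. For $j$ in cell $B$ of group $g$, define the predictors as follows.
\begin{itemize}
\item The relevant ones are $z_{0j}=x_jh_g$, with $\eta_k^0=P_0^{-1/2}\log2$ for $k\in\mathcal A$.
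\item If $B\in S'$ for a pair $(S,S')$, then $z_{j,P_0+1}=x_j\zeta_S$, where $\zeta_S=\operatorname{sgn}\sum_{B'\in S}\xi_{B'}$. Otherwise $z_{j,P_0+1}=0$.
\item For $k>P_0+1$, $z_{jk}=x_j\varepsilon_{Bk}$, with signs $\varepsilon_{Bk}$ fixed in Step 4.
\end{itemize}
A-\ref{a:markov} and A-\ref{a:bdd} hold by construction. A coding set meets each cell at most once, so $\|\Sigma^a\|\le mP_0/N\le3/\chi$. The eigenvalues of $\Sigma_{00}$ are $(P_0/N)\sum_{B\in g}w_B$. By Hoeffding's inequality, $\sum_{B\in g}w_B\ge mq/8$ except with probability $e^{-cmq}$. Since $mq\ge N/(2P_0)\ge N^{1/3}$ for large $N$, A-\ref{a:design} follows.

\emph{Step 2: the fitted residuals.} Suppose that $\eta$ is a local maximizer of the kind excluded in the theorem. Its relevant coordinates exceed $\nu\lambda$, because $\rho=o(P_0^{-1/2})$. Hence $\omega_0(\eta)=0$ and $\max_{k\in\mathcal B}|\omega_k(\eta)|\le\lambda$.

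Put $\bar U_g=\sum_{B\in g}w_BU_B/\sum_{B\in g}w_B$, with the value $2$ if the denominator vanishes. The $h_g$ are linearly independent, so $\omega_0(\eta)=0$ implies
\[
\sum_{j\in B}x_j\ell_j'(z_j^\top\eta)=\hat r_B:=\frac{w_B(U_B-\bar U_g)}{1+\sigma\bar U_g},\qquad\sum_{B\in g}\hat r_B=0 .
\]
The scores $\omega_k(\eta)$ are thus explicit functions $\hat\omega_k$ of the data. It suffices to show that $\max_{k\in\mathcal B}|\hat\omega_k|>c\rho$ w.p.a.1. The lower bound on $\sum_{B\in g}w_B$ and the fact that $0\le\bar U_g\le3$ give
\begin{equation}\label{e:res}
\E(\bar U_g-2)^2\le C/m,\qquad\Big|\hat r_B-\frac{q\xi_B}{1+2\sigma}\Big|\le Cq|\bar U_g-2| .
\end{equation}

\emph{Step 3: the neighborhood term.} We have $\hat\omega_{P_0+1}=N^{-1}\sum_gQ_g$, where $Q_g$ is the sum of $\zeta_S\sum_{B\in S'}\hat r_B$ over the pairs in group $g$. Comparing second and fourth moments gives $\E|\sum_{B\in S}\xi_B|\ge c\sqrt d$. So, by \eqref{e:res} and for small enough $c_1$,
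\[
\E\Big(\zeta_S\sum_{B\in S}\hat r_B\Big)\ge cq\sqrt d-Cqd/\sqrt m\ge cq\sqrt d/2 .
\]
The $m-d$ cells of the group outside $S$ are exchangeable given those in $S$, and the residuals sum to zero. Each of these cells therefore has $\E(\zeta_S\hat r_B)\le-cq\sqrt d/m$. At least $m/4$ cells belong to sets $S'$, so $\E Q_g\le-cq\sqrt d$.

The products $\zeta_S\xi_B$ with $B\in S'$ are centered and uncorrelated, so \eqref{e:res} gives $\E Q_g^2\le Cq^2m$. The groups are independent and $qd\asymp\min(D,N/P_0)$. Hence
\begin{equation}\label{e:low1}
|\hat\omega_{P_0+1}|\ge cqP_0\sqrt d/N-O_P(\sqrt{q/N})\ge cb-O_P(\sqrt{\chi/N}).
\end{equation}

\emph{Step 4: the other irrelevant terms.} Take the $\varepsilon_{Bk}$ to be independent fair signs for the moment. Since $\E w_B\ge q/2$, we have $\PP(w_B\ge q/4)\ge1/3$. By the law of large numbers and \eqref{e:res}, w.p.a.1 at least $mP_0/4$ cells have $w_B\ge q/4$ and $|\bar U_g-2|\le1/2$. These cells have $|\hat r_B|\ge cq$.

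Condition on the responses and split these cells into $s=\lceil(\log K)/6\rceil$ batches of nearly equal size. This is possible because $\log K=o(mP_0)$. By the Paley--Zygmund inequality and symmetry, the sum of $\varepsilon_{Bk}\hat r_B$ over one batch exceeds $cq\sqrt{mP_0/s}$ with probability at least $3/32$. The sum over the remaining cells is nonnegative with probability at least $1/2$. So
\[
\hat\omega_k=\frac1N\sum_B\varepsilon_{Bk}\hat r_B\ge c\sqrt{\chi\log K/N}
\]
with conditional probability at least $\frac12(3/32)^s\ge cK^{-1/2}$. There are at least $(K-1)/2$ such columns, and they are conditionally independent. Thus one of them satisfies this bound w.p.a.1. By Fubini's theorem, the same is true for some deterministic choice of the signs. Combining this with \eqref{e:low1} and $K\to\infty$ gives $\max_{k\in\mathcal B}|\hat\omega_k|>c\rho$ w.p.a.1.
\end{proof}

\subsection*{Proof of Corollary~\ref{c:lin}}
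\begin{proof}
Here $\chi$ is bounded and $b\le CP_0/N=o\{1/(N\lambda)\}=o(\lambda)$, so the conditions on $\lambda$ hold. It remains to verify A-\ref{a:design} and \eqref{e:rsc}. Let $\Sigma=N^{-1}\sum_jz_jz_j^\top$. Apply Lemma~\ref{l:max} to the bounded variables $z_{jk}z_{jk'}$, with $x=2\log N$. With probability $1-O(N^{-2})$, every entry of every matrix $\Sigma-\E_a\Sigma$ is at most $\epsilon=C\sqrt{\log(KN)/N}=o(1/P_0)$ in absolute value.

Write $u=(\beta,\theta)$, $W=\sum_m\theta_mW_m$ and $F=N^{-1}\sum_{j,l}W_{jl}^2$. Conditional independence gives
\[
u^\top(\E_a\Sigma)u\ge\frac1N\sum_j\operatorname{Var}(z_j^\top u\mid\mathcal F_a)\ge\frac\kappa N\sum_j\sum_{l\in I_a}W_{jl}^2 .
\]
Summing over $a$ yields $F\le C(u^\top\Sigma u+\epsilon\|u\|_1^2)$, where constants may now depend on the degree bound. Also $N^{-1}\sum_j\{\sum_lW_{jl}\phi(Y_l)\}^2\le DF$. Since $u^\top Gu=N^{-1}\sum_j(x_j^\top\beta)^2+F$, these bounds give
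\[
c\,u^\top Gu-\epsilon\|u\|_1^2\le u^\top\Sigma u\le C\,u^\top Gu .
\]
Hence $u^\top\Sigma u\ge\kappa'\|u\|^2-\tau'\|u\|_1^2$ for a constant $\kappa'>0$ and some $0\le\tau'=o(1/P_0)$. Restricting to $\R^{P_0}$ proves A-\ref{a:design}.

Finally take $R=\sqrt\lambda$ and $\tau=\tau'+\kappa'C_0^2\lambda$. These are admissible because $P_0\lambda\to0$. If $\|u\|_1\le1/C_0$, the left side of \eqref{e:rsc} equals $u^\top\Sigma u$. If $\|u\|_1>1/C_0$ and $\|u\|\le R$, then $\kappa'\|u\|^2-\tau\|u\|_1^2\le0$. So \eqref{e:rsc} holds with the constant $\kappa'$.
\end{proof}
\end{document}
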